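\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\F{\mathcal{F}}
\def\Or{\mathcal{O}}
\def\MV{\mathrm{MV}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\Reg{R_{\pi}}

\title{A Short Proof of the Linear Lower Bound\\ in Risk-Averse Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When rewards are evaluated by their mean-variance, a learner pays for the variance of its own decisions. The main theorem of Vakili, Boukouvalas and Zhao states that every full-information policy has regret at least $T/(4e)$ on some two-action problem with horizon $T$. In this paper, that theorem is derived in a few lines from the intermediate value theorem, with the better constant $1/8$. The hard problems have a bounded gap in mean-variance and satisfy the original distributional assumption with a fixed parameter, but the scale of their rewards grows with $T$. Such growth is shown to be necessary: at a fixed scale, the minimax regret is $\Theta(T^{3/4})$. The theorem is thus correct as stated, whereas the fixed-scale version that the original argument aims at is false.
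\end{abstract}

\noindent\textbf{Keywords:} Online Learning $\cdot$ Mean-Variance $\cdot$ Decision Variance $\cdot$ Minimax Regret

\section{Introduction}

\subsection{Risk-Neutral Online Learning}

A learner repeatedly selects one of finitely many actions, each of which yields i.i.d.\ rewards from an unknown distribution. After every round it sees either all the rewards (full information) or only the one it collected (bandit information). A risk-neutral learner is judged by its expected total reward over $T$ rounds, and its shortfall against the best action is its regret.

With two actions and bounded rewards, the worst-case regret is of order $\sqrt T$~\cite{PLG}. A standard proof of the lower bound exhibits two models that have different best actions and are too close to be told apart (see, e.g.,~\cite{BPR}).

\subsection{Risk-Averse Online Learning and Main Results}

Vakili, Boukouvalas and Zhao~\cite{VBZ} replace the expected reward of each round by its Markowitz mean-variance~\cite{Marko},
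\[
\MV(X)=\Var(X)-\lambda\E[X],
\]
where $\lambda\ge0$ is the risk tolerance. An action that is itself random then adds to the risk. Their main result \cite[Theorem~1]{VBZ} states that for each full-information policy there is a two-action problem on which the regret is at least $T/(4e)$. The problem may depend on $T$, as it does in their argument. That argument uses an estimate of a Kullback--Leibler divergence, the Bretagnolle--Huber testing inequality, a lower bound on the number of suboptimal choices, and a family of $2^T$ modified policies.

In Sec.~\ref{Sec:WC}, we prove the theorem without any of these, for all $T\ge1$ and $\lambda\ge0$ (Theorem~\ref{Thm:Main}). We move continuously from a model in which one action is best to a model in which the other is. If the decision of some round becomes a fair coin along the way, its variance is charged to the learner. If none does, then every round favors the wrong action at one of the two ends. The proof needs only Lemma~\ref{Lem:Reg}, which is the law of total variance.

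The rest of the paper concerns what the theorem means. Its statement does not restrict the difference $\Delta$ between the two mean rewards, and our proof takes $\Delta=\sqrt T$. The argument in~\cite{VBZ} aims at more, since its means and variances stay bounded as $T$ grows. \emph{We do not prove this stronger assertion, because it is false.} Sec.~\ref{Sec:Scale} locates the faulty step and proves the lower bound $\min\{T/9,\Delta T^{3/4}/15\}$ for every prescribed $\Delta$ (Theorem~\ref{Thm:Scale}). Sec.~\ref{Sec:Policy} gives a policy with regret $\Or(T^{3/4})$ at every fixed scale (Theorem~\ref{Thm:Upper}). Neither result is used in the proof of Theorem~\ref{Thm:Main}.

\subsection{Related Work}

The model, the regret decomposition in Lemma~\ref{Lem:Reg}, and the idea of pairing two actions with close mean-variances and distant means are all in~\cite{VBZ}. We know of no other proof of their lower bound. Such pairs were used earlier by Sani, Lazaric and Munos~\cite{Sani} to show that a particular confidence-bound policy has linear worst-case regret. Their criterion, the empirical mean-variance of the whole reward sequence, is different from the present one and has minimax order $T^{2/3}$ under bandit information~\cite{Sani,VZ}.

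The closest work in technique is on replicable learning. In their lower bound for the coin problem, Impagliazzo, Lei, Pitassi and Sorrell \cite[Lemma~7.2]{ILPS} find by continuity a bias at which an algorithm accepts with probability $1/2$, and then bound the derivative of the acceptance probability. A version with a uniformly random bias is described in \cite[Appendix~D.3]{KVYZ}. Theorem~\ref{Thm:Main} borrows the continuity step, and Theorem~\ref{Thm:Scale} borrows the derivative bound and the averaging. Our policy adapts the random thresholds of~\cite{ILPS}. Since randomization is penalized here, it runs through the thresholds in a fixed order.

Chen and Lu~\cite{CL} proved a trade-off for bandits between expected regret and the standard deviation of the total number of plays of an action, later refined in~\cite{WYZ}. They also relate variability to sensitivity in the model parameter, and the exponent $3/4$ appears for the sum of their two criteria. The penalty studied here is a different quantity, the sum of the variances of the individual decisions.

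\section{Problem Formulation and Preliminaries}

There are two actions. The rewards $X_{k,t}$, $k\in\{1,2\}$, $t\ge1$, are independent, and $X_{k,t}$ has distribution $f_k$ with mean $\mu_k$, variance $\sigma_k^2$ and mean-variance $\MV_k=\sigma_k^2-\lambda\mu_k$. We call $\F=(f_1,f_2)$ a model. Let $k^*$ minimize $\MV_k$, and put
\[
\Gamma=|\MV_1-\MV_2|,\qquad \Delta=|\mu_1-\mu_2|.
\]
A full-information policy $\pi$ selects the action $\pi_t$ from the rewards of both actions before time $t$. In the lower bounds it may also randomize and know $T$. Its regret is
\[
\Reg(T)=\sum_{t=1}^T\MV(X_{\pi_t,t})-\sum_{t=1}^T\MV(X_{\pi^*_t,t}),
\]
where $\pi^*$ is the best policy for a learner who knows $\F$. We write $\I[\cdot]$ for the indicator of an event.

\paragraph{The Distribution Class}
The standing assumption of~\cite{VBZ} is that, for some $b$, both $k$ and all real $u$,
\begin{equation}\label{Eq:Class}
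\E\exp\Big(u\big((X_{k,1}-\mu_k)^2-\sigma_k^2\big)\Big)\le\exp(u^2b^2/2).
\end{equation}
It holds for every $b$ when $|X_{k,1}-\mu_k|$ is constant. By Hoeffding's lemma~\cite{Hoeffding}, it holds with $b=1/2$ when $|X_{k,1}-\mu_k|\le1$.

\section{Lower Bounds}

\subsection{The Decomposition of the Regret}

\begin{lemma}\label{Lem:Reg}
For every policy and model, with $q_t=\Pr[\pi_t=1]$,
\begin{equation}\label{Eq:Reg}
\Reg(T)=\sum_{t=1}^T\Big(\Gamma\Pr[\pi_t\ne k^*]+\Delta^2q_t(1-q_t)\Big).
\end{equation}
\end{lemma}

\begin{proof}
The action $\pi_t$ is independent of the rewards at time $t$. Conditioning on it gives $\E[X_{\pi_t,t}]=\E[\mu_{\pi_t}]$ and $\Var(X_{\pi_t,t})=\E[\sigma^2_{\pi_t}]+\Var(\mu_{\pi_t})$, where $\Var(\mu_{\pi_t})=\Delta^2q_t(1-q_t)$. Hence $\MV(X_{\pi_t,t})-\MV_{k^*}$ is the $t$-th summand in~\eqref{Eq:Reg}. The summands are nonnegative and vanish for the policy that always plays $k^*$, so that policy is optimal.
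\end{proof}

\subsection{Worst-case Regret}\label{Sec:WC}

Given $\Delta>0$, define a model $\F_p$ for each $p\in[0,1]$ by
\begin{equation}\label{Eq:Family}
X_{1,t}=\Delta+\xi_{1,t}\sqrt{\tfrac12+\lambda\Delta},\qquad X_{2,t}=\xi_{2,t}B_t,
\end{equation}
where the $\xi_{k,t}$ are fair signs, the $B_t$ are Bernoulli$(p)$, and all are independent. The means are $\Delta$ and $0$, condition~\eqref{Eq:Class} holds with $b=1/2$, and
\[
\MV_1=\tfrac12,\qquad \MV_2=p.
\]
For a fixed policy, write $q_t(p)$ and $R(p)$ for $q_t$ and $\Reg(T)$ under $\F_p$.

\begin{theorem}\label{Thm:Main}
Let $T\ge1$ and $\lambda\ge0$. Every full-information policy $\pi$ satisfies
\[
\Reg(T)\ge\frac T8>\frac{T}{4e}
\]
under some two-action model. The model can be chosen to have finite support, to satisfy~\eqref{Eq:Class} with $b=1/2$, and to have $\Gamma\le1/2$.
\end{theorem}

\begin{proof}
Take $\Delta=\sqrt T$ in~\eqref{Eq:Family}. Conditioning on $B_1,\dots,B_{t-1}$ shows that $q_t(p)$ is a polynomial in $p$.

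If $q_t(p)=1/2$ for some $t\le T$ and $p\in[0,1]$, then~\eqref{Eq:Reg} gives $R(p)\ge\Delta^2/4=T/4$.

Otherwise, by the intermediate value theorem, each $q_t$ stays on one side of $1/2$, so $q_t(0)>1/2$ or $1-q_t(1)>1/2$. Action $1$ is suboptimal at $p=0$ and action $2$ is suboptimal at $p=1$, both with $\Gamma=1/2$. Thus~\eqref{Eq:Reg} gives
\[
R(0)+R(1)\ge\frac12\sum_{t=1}^T\big(q_t(0)+1-q_t(1)\big)\ge\frac T4,
\]
and one of $R(0)$, $R(1)$ is at least $T/8$.
\end{proof}

The theorem covers bandit policies, which are full-information policies that ignore part of the data. It also extends to any number of actions: give each additional action the distribution $f_1$ and read $q_t$ as $\Pr[\pi_t\ne2]$.

The condition $\Gamma\le1/2$ is absent from the statement in~\cite{VBZ}. We include it to rule out a degenerate solution, in which the likelier first action pays $\pm\sqrt T$, the other pays $0$, and the first round alone costs at least $T/2$. In the family~\eqref{Eq:Family}, linear regret is due to the decision variance. Indeed, let $\hat p_t$ be the average of $B_1,\dots,B_{t-1}$, and for $t\ge2$ play action $1$ exactly when $\hat p_t>1/2$. Then $\Gamma\Pr[\pi_t\ne k^*]\le\E|\hat p_t-p|\le1/(2\sqrt{t-1})$. Without its second term, \eqref{Eq:Reg} would therefore be at most $1/2+\sqrt T$ for all $p$ and $\Delta$.

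\subsection{Worst-case Regret at a Given Scale}\label{Sec:Scale}

The argument in~\cite{VBZ} uses just two models of bounded scale. It reverses the decisions of $\pi$ on a set $S_0$ of rounds, chosen so that the new policy errs with probability at most $1/2$ in every round under a given model. It then applies a testing bound to the new policy. That bound may select the other model, under which $S_0$ need not have its defining property.

This step cannot be repaired on those two models. With $g=\sqrt{0.02e/T}$, their values of $\MV_2-\MV_1$ are $g+\lambda(\frac54-2g)$ and $-g+\lambda(\frac54+2g)$. Always playing action $1$ thus has regret at most $gT=\Or(\sqrt T)$ under both.

A valid bound at each scale comes from measuring how long $q_t(p)$ takes to pass from near $0$ to near $1$.

\begin{theorem}\label{Thm:Scale}
Let $T\ge1$, $\lambda\ge0$ and $\Delta>0$. For every full-information policy there is a $p\in[0,1]$ such that, under $\F_p$,
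\[
\Reg(T)\ge\min\Big\{\frac T9,\ \frac{\Delta T^{3/4}}{15}\Big\}.
\]
\end{theorem}
\noindent\emph{Proof.} See Appendix A.

\medskip
Since $9<4e$, a difference in means of $\frac53T^{1/4}$ already yields the bound $T/(4e)$. For $\Delta=1$ the order is $T^{3/4}$, which the next section shows to be attainable.

\section{A Risk-Averse Policy}\label{Sec:Policy}

Let $G=\MV_2-\MV_1$. A policy that compares an estimate of $G$ with one fixed threshold is undecided in every round when $G$ lies at that threshold. The Mean-Variance Sweeping Threshold (MV-ST) policy moves the threshold, so that each value of $G$ is close to it in only a few rounds.

The policy has a parameter $c>0$. It divides time into consecutive blocks $m=1,2,\dots$, where block $m$ has $m$ rounds. In block $1$ it plays action $1$. At the start of block $m\ge2$ it computes $\widehat G_m$, the value of $G$ for the empirical distributions of all rewards seen so far. In the $j$-th round of that block it plays
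\[
\pi_t=\begin{cases}1&\text{if }\widehat G_m>jh_m,\\ 2&\text{otherwise,}\end{cases}
\qquad\text{where } h_m=c\,m^{-3/2}.
\]

\begin{theorem}\label{Thm:Upper}
Suppose that $\E(X_{k,1}-\mu_k)^4\le s^4$ for $k=1,2$ and some $s>0$, and let $A=4s^2+2\lambda s$. For every $T\ge1$, the regret of MV-ST satisfies
\[
\Reg(T)\le\Gamma+3\Big(c+\frac{2A\Delta^2}{c}\Big)T^{3/4}+2(2A+\Delta^2)\sqrt T.
\]
\end{theorem}
\noindent\emph{Proof.} See Appendix B.

\medskip
With $c=1$, the policy needs no knowledge of $T$, $s$ or $\Delta$. As $\Gamma\le s^2+\lambda\Delta$, its regret is $\Or(T^{3/4})$ uniformly over the class $\mathcal C(s,D)$ of models with fourth central moments at most $s^4$ and $\Delta\le D$. The class $\mathcal C(1,3/2)$ contains all models with rewards in $[0,1]$, as well as the Gaussian--Bernoulli models of~\cite{VBZ}. No proof of a linear lower bound can therefore stay within a fixed class $\mathcal C(s,D)$.

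\begin{corollary}
Fix $\lambda\ge0$, $D>0$ and $s\ge\sqrt{1+\lambda D}$. The full-information minimax regret over $\mathcal C(s,D)$ is $\Theta(T^{3/4})$. For $\lambda=0$, $s=1$ and any $1\le D\le T^{1/4}$, it lies between $DT^{3/4}/15$ and $46DT^{3/4}$.
\end{corollary}

\begin{proof}
The models~\eqref{Eq:Family} with $\Delta=D$ belong to $\mathcal C(s,D)$, so Theorem~\ref{Thm:Scale} gives the lower bounds. Theorem~\ref{Thm:Upper} with $c=D$ gives the upper bounds. In the second case $A=4$ and $\Gamma\le1$, so the regret is at most $1+27DT^{3/4}+2(8+D^2)\sqrt T\le46DT^{3/4}$.
\end{proof}

\section{Conclusion}

The linear lower bound of~\cite{VBZ} follows from the law of total variance and the intermediate value theorem. It requires rewards whose scale grows with the horizon. At a fixed scale, with two actions and full information, decision variance raises the minimax regret from order $\sqrt T$ to order $T^{3/4}$. We have not determined the fixed-scale rate under bandit information or its dependence on the number of actions.

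\section*{Appendix A}

\begin{proof}[Proof of Theorem~\ref{Thm:Scale}]
Let $\gamma=\min\{1/3,\Delta/(5T^{1/4})\}$ and $p_\pm=\frac12\pm\gamma$. Let $R^*$ be the maximum of the continuous function $R$ on $[p_-,p_+]$. We must show that $R^*\ge\gamma T/3$.

Fix $t\le T$, and put $n=t-1$ and $N=B_1+\dots+B_n$. We have
\[
q_t(p)=\sum_{x\in\{0,1\}^n}a(x)\,p^{|x|}(1-p)^{n-|x|},
\]
where $|x|=\sum_ix_i$ and $a(x)$, the probability of playing action $1$ when $(B_1,\dots,B_n)=x$, does not depend on $p$. On $[p_-,p_+]$ we have $p(1-p)\ge1/9$. Differentiating and applying the Cauchy--Schwarz inequality gives there
\begin{equation}\label{Eq:Deriv}
q_t'(p)=\frac{\Cov(\I[\pi_t=1],N)}{p(1-p)}\le\frac12\sqrt{\frac{n}{p(1-p)}}\le\frac32\sqrt T.
\end{equation}

The function $\varphi(y)=3y^2-2y^3$ satisfies $\varphi'(y)=6y(1-y)$, $\varphi(y)+\varphi(1-y)=1$, and $\varphi(y)\le9y/8$ on $[0,1]$. By the fundamental theorem of calculus and~\eqref{Eq:Deriv},
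\begin{align*}
1&=\varphi\big(q_t(p_-)\big)+\varphi\big(1-q_t(p_+)\big)+\int_{p_-}^{p_+}6q_t(1-q_t)\,q_t'\,dp\\
&\le\frac98\big(q_t(p_-)+1-q_t(p_+)\big)+9\sqrt T\int_{p_-}^{p_+}q_t(1-q_t)\,dp.
\end{align*}
By~\eqref{Eq:Reg}, each of $\sum_tq_t(p_-)$ and $\sum_t(1-q_t(p_+))$ is at most $R^*/\gamma$, and $\sum_tq_t(1-q_t)\le R^*/\Delta^2$ throughout $[p_-,p_+]$. Summing over $t$, we obtain
\[
T\le\frac{R^*}{\gamma}\Big(\frac94+\frac{18\gamma^2\sqrt T}{\Delta^2}\Big)\le\frac{R^*}{\gamma}\Big(\frac94+\frac{18}{25}\Big)\le\frac{3R^*}{\gamma}.\qedhere
\]
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Theorem~\ref{Thm:Upper}]
We bound the estimation error, and then the two terms of~\eqref{Eq:Reg} over a block $m\ge2$.

\emph{The estimation error.} The empirical mean $\bar\mu$ and empirical variance $\bar\sigma^2$ of $n$ rewards $X_1,\dots,X_n$ of one action satisfy
\[
\bar\sigma^2-\sigma^2=\frac1n\sum_{i=1}^n\big((X_i-\mu)^2-\sigma^2\big)-(\bar\mu-\mu)^2.
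\]
Since $\sigma\le s$, the Cauchy--Schwarz inequality gives $\E|\bar\sigma^2-\sigma^2|\le2s^2/\sqrt n$ and $\E|\bar\mu-\mu|\le s/\sqrt n$. Block $m$ is preceded by $n=m(m-1)/2\ge m^2/4$ rounds. Adding the errors of the two actions,
\[
\E|\widehat G_m-G|\le A/\sqrt n\le 2A/m.
\]

\emph{The first term.} If $G>0$ and action $2$ is played, then $\widehat G_m\le mh_m$. If $G<0$ and action $1$ is played, then $\widehat G_m>0$. In either case $\Gamma=|G|\le|\widehat G_m-G|+mh_m$. The first term of~\eqref{Eq:Reg}, summed over the block, is thus at most
\[
m\,\E|\widehat G_m-G|+m^2h_m\le2A+c\sqrt m.
\]

\emph{The second term.} A variance is at most the mean squared distance to any constant. In the $j$-th round of the block, therefore,
\[
q_t(1-q_t)\le\E\big(\I[\widehat G_m>jh_m]-\I[G>jh_m]\big)^2.
\]
The two indicators differ only if $jh_m$ lies between $G$ and $\widehat G_m$, which happens for at most $|\widehat G_m-G|/h_m+1$ values of $j$. The second term of~\eqref{Eq:Reg}, summed over the block, is thus at most $\Delta^2(2A\sqrt m/c+1)$.

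Block $1$ costs at most $\Gamma$. If round $T$ belongs to block $M$, then $M(M-1)/2<T$, so $M\le2\sqrt T$ and $\sum_{m\le M}\sqrt m\le M^{3/2}\le3T^{3/4}$. Since every summand of~\eqref{Eq:Reg} is nonnegative, adding the bounds for blocks $1,\dots,M$ proves the theorem.
\end{proof}

\end{document}
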